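# On the completeness of the correlation function hierarchy of smooth lognormal fields: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite set of points, a nondegenerate lognormal field is not determined by its moments, and at large variance they miss most of its Fisher information. We show that the continuous field can behave in the opposite way. Let $\ln\rho$ be a homogeneous Gaussian field on $\mathbb R^d$ with spectrum $A|k|^ne^{-|k/K|^\beta}$, where $0<n<d$. Suppose that the correlation functions of $\rho$ are available at all configurations, without noise, and put $\beta_c=(d+n)/(d+n-1)$. For $\beta>\beta_c$ and every amplitude, the hierarchy determines the law of the field and contains all of its Fisher information per unit volume. For $\beta<\beta_c$ and every amplitude, another law, not required to be homogeneous, has the same hierarchy. In that case information is also lost on every parameter that changes the spectrum and has finite information. At $\beta=\beta_c$, polynomials in the field cease to be dense in $L^2$ at a finite, nonzero amplitude. The completeness result covers the exponential of a Gaussian-filtered linear matter field in three dimensions, for any positive spectral index.

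## 1. Introduction

The lognormal field is a standard non-perturbative model of the cosmological matter density (Coles & Jones 1991). It is also the standard example of a field that its correlation functions fail to describe. A single lognormal variable is not determined by its moments (Heyde 1963). Carron (2011) computed the Fisher information in the full series of these moments, and found that the accessible fraction collapses once the variance exceeds unity. He argued that the hierarchy of a correlated field suffers the same limitation.

Later work established this on finite sets of pixels. Carron & Neyrinck (2012) constructed, for any number of pixels and any nondegenerate covariance, other laws with the same hierarchy. Carron & Szapudi (2015) identified the information in the hierarchy, enlarged by negative powers, with that of $\ln\rho$ modulo $2\pi$. They deduced that it tends to zero at large variance. Whether correlators exhaust the information in a field is also central to current comparisons with field-level inference (Pietroni & Schmidt 2026; Nikolac, Schmidt & Tucci 2026).

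The pixel results do not settle the matter for the field itself. A law that imitates the lognormal on a set of pixels need not extend to one that imitates it between them. We show that often it cannot. For a Gaussian-filtered cosmological spectrum, the hierarchy is complete at every variance. For spectra of the form given in the abstract, we locate exactly the decay exponent at which completeness is lost. The usual determinacy criteria, those of Carleman–Nussbaum and Petersen (see Putinar & Schmüdgen 2008), are of no help here, since they require determinate marginals.

The threshold comes from a balance of two effects. Averaging $\ln\rho$ over a region of size $R$ and multiplying by $N$ gives a variance of order $N^2R^{-d-n}$. The exponential of this variable behaves like a polynomial of degree $N$, up to errors $e^{-cN}$, once $N\gtrsim R^{\beta/(\beta-1)}$. The accuracy outweighs the variance when $\beta/(\beta-1)<d+n$.

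Section 2 defines the information and states the results. Sections 3 and 4 treat the two sides of the threshold. Two technical derivations are collected in the appendix.

Several tools are borrowed. Completeness of exponentials is studied through zeros of entire functions, as for coherent states (Bargmann et al. 1971). Complex nodes with prescribed power sums come from approximation theory (e.g. Danchenko 2008), and the related problem of approximation by unweighted sums of shifts is studied by Borodin (2017). The passage from density in $L^4$ to determinacy follows Fuglede (1983). Detecting incompleteness by a bounded point evaluation goes back to Riesz (1923).

## 2. The hierarchy of a continuous field

### 2.1 Basic properties

Write $\int_k=\int d^dk/(2\pi)^d$ and $e_x(k)=e^{ik\cdot x}$. Let $Y=\ln\rho$ be a real homogeneous Gaussian field on $\mathbb R^d$, with mean $\bar Y$ and covariance $\xi(x)=\int_kPe_x$. Throughout, the spectrum $P\ge0$ is even, bounded, integrable and continuous at $0$.

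A *polynomial* is a polynomial in finitely many values of $\rho$. The spaces $L^p$ consist of functions of the whole field.

Put $\|f\|^2=\int_kP|f|^2$. The map $e_x\mapsto Y(x)-\bar Y$ extends to a complex linear isometry $f\mapsto X(f)$ into $L^2$. The normalized exponentials $\mathcal E(f)=e^{X(f)}/\langle e^{X(f)}\rangle$ obey

$$\big\langle\mathcal E(f)\overline{\mathcal E(g)}\big\rangle=\exp\int_kPf\bar g. \tag{1}$$

Let $S_{\mathbb R}$ be the set of sums $e_{x_1}+\dots+e_{x_N}$, with $N\ge0$ and repetitions allowed. For such a sum $f$, the variable $\mathcal E(f)$ is $\rho(x_1)\cdots\rho(x_N)$ divided by its mean.

### 2.2 Information per unit volume

Let a parameter $\alpha$ act through $\partial_\alpha\bar Y=\dot{\bar Y}$ and $\partial_\alpha P=uP$. Here $u$ is real, even, bounded, and zero where $P=0$. The total information per unit volume is the usual Gaussian expression

$$F=\frac12\int_ku^2+\frac{\dot{\bar Y}^2}{P(0)}\in[0,\infty], \tag{2}$$

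with the convention $0/0=0$.

For a polynomial $Q$, let $Q_V$ be the average of its translates over a cube of volume $V$. The information in the correlation functions up to order $N$ is

$$F_N=\sup_{\deg Q\le N}\frac{|\partial_\alpha\langle Q\rangle|^2}{\lim_{V\to\infty}V\operatorname{Var}Q_V}. \tag{3}$$

This is the variational form of the sum of derivatives weighted by the inverse covariance used by Carron (2011). We write $F_\infty=\lim F_N$.

Both quantities have a Hilbert space description. Let $\mathcal H$ consist of sequences $\mathbf t=(t_m)_{m\ge1}$, where $t_m$ is a symmetric function on $\{k_1+\dots+k_m=0\}$, with

$$\|\mathbf t\|_{\mathcal H}^2=P(0)|t_1|^2+\sum_{m\ge2}\frac1{m!}\int_{k_1,\dots,k_{m-1}}|t_m|^2P(k_1)\cdots P(k_m).$$

For continuous $f$, set $E(f)=(f^{\otimes m})_{m\ge1}$. Then

$$\|E(f)\|_{\mathcal H}^2\le\sup(P|f|^2)\,e^{\|f\|^2}. \tag{4}$$

Write $Q=\sum c_f\,\mathcal E(f)$ with $f\in S_{\mathbb R}$. Expanding (1) and averaging over translations shows that the denominator of (3) is $\|\sum c_fE(f)\|_{\mathcal H}^2$. The term $m=1$ uses Fejér's theorem, and the other terms are absolutely integrable. The derivative in the numerator is $\sum c_f\,\ell(f)$, where

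$$\ell(f)=\dot{\bar Y}f(0)+\frac12\int_ku(k)P(k)f(k)f(-k).$$

If $F<\infty$, then $\ell(f)=(E(f),\mathbf s)_{\mathcal H}$, where

$$\mathbf s=\big(\dot{\bar Y}/P(0),\ u/P,\ 0,\dots\big),\qquad\|\mathbf s\|_{\mathcal H}^2=F .$$

Hence $F_\infty\le F$ always. When $F<\infty$, equality holds exactly when $\mathbf s$ lies in the closed span of $E(S_{\mathbb R})$.

### 2.3 The threshold

Fix $0<n<d$ and put

$$\gamma=d+n,\qquad\beta_c=\frac{\gamma}{\gamma-1}.$$

**Theorem 1.** *There is $a_-=a_-(d,n)>0$ with the following property. Suppose that, for some $C,K>0$,*

$$P(k)\le Ce^{-|k/K|^{\beta_c}},\qquad K^\gamma\limsup_{k\to0}\frac{P(k)}{|k|^n}<a_- . \tag{5}$$

*Then:*

*(a) Polynomials are dense in $L^4$, and hence in $L^2$. It suffices to use points in any fixed nonempty open set.*

*(b) Every real random field with the same correlation functions of all orders has the same finite-dimensional distributions as $\rho$.*

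*(c) $F_\infty=F$ for every parameter as in Section 2.2.*

**Theorem 2.** *There is $a_+=a_+(d,n)<\infty$ with the following property.*

*(a) Suppose that, for some $c,K>0$,*

$$P(k)\ge c\min(1,|k|^n)\,e^{-|k/K|^{\beta_c}},\qquad K^\gamma\liminf_{k\to0}\frac{P(k)}{|k|^n}>a_+ . \tag{6}$$

*Then polynomials are not dense in $L^2$. Moreover $F_\infty<F$ whenever $F<\infty$ and $u$ is not almost everywhere zero.*

*(b) Suppose instead that $P(k)\ge c\min(1,|k|^n)e^{-|k/K|^\beta}$ for some $0<\beta<\beta_c$. Then the conclusions of (a) hold. In addition a different law, with density between $1/2$ and $3/2$ relative to the lognormal one, has the same correlation functions. We do not require this law to be homogeneous.*

Suppose that $P\le C|k|^ne^{-|k/K|^\beta}$ with $\beta>\beta_c$. The first condition in (5) then holds for arbitrarily small $K$, with a suitable constant. So Theorem 1 applies whatever the amplitude.

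This covers $P=A|k|^{n_s}T^2(k)e^{-k^2R_f^2}$ for $d\ge2$, any $n_s>0$, any bounded transfer function $T$ and any $R_f>0$. For $d=3$ and $n=1$ the threshold is $\beta_c=4/3$.

**Corollary.** *Let $P=A|k|^ne^{-|k/K|^\beta}$, with $0<n<d$ and $A,K,\beta>0$.*

- *If $\beta>\beta_c$, the conclusions of Theorem 1 hold for every $A$.*
- *If $\beta<\beta_c$, those of Theorem 2(b) hold for every $A$.*
- *If $\beta=\beta_c$, there is $A_c\in(0,\infty)$ such that polynomials are dense in $L^2$ for $A<A_c$ and are not dense for $A>A_c$.*

*Proof.* Given the theorems, only monotonicity in $A$ remains to be shown. Let $\Phi\ne0$ be orthogonal to the polynomials in $e^Y$. A field of larger amplitude can be written $Y'=Y+Y''$, with $Y''$ independent and Gaussian. The conditional expectation of $\Phi$ given $Y'$ is orthogonal to the polynomials in $e^{Y'}$. It is nonzero, because $\langle\Phi\,e^{i\sum c_lY'(x_l)}\rangle$ is a nonzero multiple of $\langle\Phi\,e^{i\sum c_lY(x_l)}\rangle$. ∎

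## 3. Rapidly decaying spectra

In this section we assume (5). We rescale lengths so that $K=1$, and write $A=\limsup_{k\to0}P/|k|^n$.

### 3.1 Null functions

Let $\mathcal B$ be the Banach space of continuous complex functions with

$$|f|_*=\sup_k|f(k)|\,e^{-|k|^{\beta_c}/3}<\infty .$$

By (5), both $\|f\|^2$ and $\sup P|f|^2$ are at most $C|f|_*^2$. Since $\sup_{r\ge0}r^je^{-r^{\beta_c}/3}\le(3j)^{j/\beta_c}$ and $j!\ge(j/e)^j$, we have

$$\big|(k\cdot z)^j/j!\big|_*\le\big(9|z|\,j^{-1/\gamma}\big)^j,\qquad z\in\mathbb C^d. \tag{7}$$

In particular $z\mapsto e_z$ is entire with values in $\mathcal B$. Multiplication by $e_c$ is an isometry when $c$ is real.

Let $S$ be the set of finite sums $\sum e_{z_i}$ with $z_i\in\mathbb C^d$, including the empty sum. Call $G:\mathcal B\to\mathbb C$ *null* if it is entire, bounded on bounded sets, and zero on $S$. By analytic continuation, it suffices to check the vanishing for $z_i$ in a real open set.

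A null function can be differentiated at a point $c$ and remain null, provided enough mass is placed at $c$.

**Lemma 1.** *Let $G$ be null and $c\in\mathbb R^d$. Let $\Delta(s)=e_c\sum_{i\ge1}s^i\Delta_i$ be entire with values in $\mathcal B$, where $\Delta_i$ is a homogeneous polynomial of degree $i$ in $k$. For each $j\ge0$, the coefficient of $s^j$ in $G(f+je_c+\Delta(s))$ is a null function of $f$.*

*Proof.* Analyticity and boundedness follow from Cauchy's formula. Fix $f\in S$, and write $\Delta_r=\sum_{|\mathbf a|=r}p_{\mathbf a}(ik)^{\mathbf a}/\mathbf a!$. By Taylor's formula the coefficient of $s^j$ is a polynomial $\Pi$, of degree at most $j$, in the $p_{\mathbf a}$ with $1\le|\mathbf a|\le j$.

Consider the special choice $\Delta(s)=\sum_{l=1}^j(e_{c+sz_l}-e_c)$. The argument of $G$ then lies in $S$, and $p_{\mathbf a}=\sum_lz_l^{\mathbf a}$. So $\Pi$ vanishes on these power sums for all $z_1,\dots,z_j$.

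If $\Pi\ne0$, take a term $p_{\mathbf a_1}\cdots p_{\mathbf a_r}$ of maximal degree $r\le j$. It produces the monomial $z_1^{\mathbf a_1}\cdots z_r^{\mathbf a_r}$, which no other term of $\Pi$ produces. This is a contradiction, so $\Pi=0$. ∎

### 3.2 Moving a mass

An arbitrary real mass can be moved from $y$ to $c$, up to a very small error, by converting $D$ units of it into complex points.

**Lemma 2.** *Let $y,c\in\mathbb R^d$, $m\in\mathbb R$ and $\lambda\ge1$. Let $D$ be a positive integer with $D\ge|m|/\lambda$ and $D\ge(10^5\lambda|y-c|)^\gamma$. Then*

$$me_y=\nu+(m-D)e_c+\Delta(1), \tag{8}$$

*where $\nu\in S$, the function $\Delta$ is as in Lemma 1, and*

$$\sup_{|s|\le256}|\Delta(s)|_*\le(|m|+D)\,2^{-D}.$$

*Proof.* Factor the Taylor polynomial of order $D$ of $(1-w)^m$ as $\prod_{l=1}^D(1-w\zeta_l)$. Comparing logarithms gives $\sum_l\zeta_l^j=m$ for $1\le j\le D$.

For $|w|\le1/(2\lambda)$ we have $e^{-D}\le|(1-w)^m|\le e^D$. For $|w|\le1/(20\lambda)$, Cauchy's estimate bounds the Taylor remainder by $e^D10^{-D}<e^{-D}$. The Taylor polynomial therefore has no zero in that disc, and $|\zeta_l|\le20\lambda$.

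Put $v=y-c$ and $\nu=\sum_le_{c+\zeta_lv}$. Then (8) holds with

$$\Delta_j=\Big(m-\sum_l\zeta_l^j\Big)\frac{(ik\cdot v)^j}{j!},$$

which is zero for $1\le j\le D$. For $j>D$, (7) gives

$$|\Delta_j|_*\le(|m|+D)\big(180\lambda|v|j^{-1/\gamma}\big)^j\le(|m|+D)\,512^{-j}.$$

Summing over $j$ proves the bound. ∎

### 3.3 A uniqueness property

**Proposition.** *There is $a_-(d,n)>0$ such that the following holds when $A<a_-$. If $G$ is null and*

$$|G(f)|\le C(1+|f|_*)^2e^{2\|f\|^2}, \tag{9}$$

*then $G(f_0)=0$ for every finite sum $f_0=\sum_lc_le_{x_l}$ with $c_l\in\mathbb C$ and $x_l\in\mathbb R^d$.*

*Proof.* By analyticity we may take the $c_l$ real. We add to $f_0$ a broad background of total mass $\theta$. We show that $G$ is exponentially small when the total mass is a suitable large integer, and then interpolate back to $\theta=0$.

**The tree.** Let $R$ be large, and choose $I$ with $R^{1+n/2d}\le2^I<2R^{1+n/2d}$. Subdivide $[-R/2,R/2]^d$ dyadically $I$ times. Join the centre of each cube to the centre of its parent.

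This gives a tree rooted at $0$. At level $i$ it has $2^{id}$ edges, each of length at most $\sqrt d\,2^{-i}R$. Attach the points $x_l$ to the root as additional vertices of level 1.

Put

$$\lambda_i=16i^2,\qquad C_1=(10^5\sqrt d)^\gamma\sum_{i\ge1}\lambda_i^\gamma2^{-in},\qquad J=\lceil2C_1R^\gamma\rceil .$$

To an edge from $y$ to its parent $c$, at level $i$, assign

$$D_0=(10^5\lambda_i|y-c|)^\gamma+2\log_2J+1 .$$

The sum of $D_0$ over all edges is at most $C_1R^\gamma+O(R^{d+n/2}\ln R)$. For large $R$ this is at most $J$. In particular there are at most $J$ edges.

**The background.** Fix a smooth probability density $\phi$ supported inside $(-1/2,1/2)^d$, and put $\hat\phi=\int\phi(x)e_x\,dx$. Let $\mu$ be the probability measure on the centres $y$ of level $I$ with weights proportional to $\phi(y/R)$. For a measure $\sigma$ on the vertices, write $\hat\sigma=\sum_y\sigma(y)e_y$.

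Poisson summation gives $\hat\mu(k)=\hat\phi(Rk)+O(R^{-M})$ for every $M$, uniformly on $|k|\le\pi2^I/R$. Outside this ball $|\hat\mu|\le1$, and the integral of $P$ there is $O(R^{-M})$. Since $P\le C|k|^n$ everywhere, we obtain

$$\limsup_{R\to\infty}J\|\hat\mu\|^2\le2C_1A\int_k|k|^n|\hat\phi|^2. \tag{10}$$

Define

$$\mathcal M=\sup\big\{|G(f_0+\theta\hat\mu+g)|:\ \theta\in\mathbb C,\ |\theta|\le15J,\ |g|_*\le20\big\}.$$

Put $\theta_N=N-\sum_lc_l$. We claim that, for integers $3J<N\le4J$,

$$|G(f_0+\theta_N\hat\mu)|\le64^{-J}\mathcal M. \tag{11}$$

**Moving the mass to the root.** Start from $\sigma=\theta_N\mu+\sum_lc_l\delta_{x_l}$. Its total mass is $N$, and its total variation is at most $5J$. Treat the edges one at a time, beginning with level $I$ and ending with level 1.

For an edge from $y$ to $c$ at level $i$, let $m=\sigma(y)$ be the current mass at $y$. Apply Lemma 2 with $\lambda=\lambda_i$ and $D=\lfloor D_0+|m|/\lambda_i\rfloor$. For each $j\ge0$, define

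$$G_j(f)=[s^j]\,G\big(f+\nu+je_c+\Delta(s)\big),\qquad\sigma_j=\sigma-m\delta_y+(m-D-j)\delta_c,$$

where $[s^j]$ denotes the coefficient of $s^j$. Since $G(\cdot+\nu)$ is null, Lemma 1 shows that each $G_j$ is null. By (8),

$$G_j(\hat\sigma_j+g)=[s^j]\,G\big(\hat\sigma+g+\Delta(s)-\Delta(1)\big), \tag{12}$$

and therefore $G(\hat\sigma)=\sum_jG_j(\hat\sigma_j)$.

Repeat this with each pair $(G_j,\sigma_j)$ and the next edge. The result is a branching expansion of the original value. We stop a branch as soon as the sum of its indices $j$ reaches $J$.

Along any branch the sum of the numbers $D$ is at most $2J$. To see this, argue by induction over the levels. Each step raises the total variation by at most $D+j$. On a branch that is still running, the total variation at the start of a level is thus at most $5J+2J+J=8J$. The masses moved at that level are those present at its start, so $\sum|m|\le8J$ over the level. Hence

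$$\sum D\le J+8J\sum_i\lambda_i^{-1}\le2J .$$

Consider a branch that is never stopped. It ends with the measure $(N-\sum D-\sum j)\,\delta_0$, whose mass is a positive integer. Its transform lies in $S$, so the branch contributes zero.

For the stopped branches, Lemma 2 gives $|\Delta(s)|_*\le10J\cdot J^{-2}$ on $|s|\le256$ at each step. Apply Cauchy's estimate to (12) at most $J$ times. The argument of $G$ moves by at most $20$ in total, so a branch contributes at most $256^{-\sum j}\mathcal M$.

Stopped branches remain distinct when padded with zeros to length $J$, and each has $\sum j\ge J$. Their total contribution is at most

$$128^{-J}\Big(\sum_{j\ge0}2^{-j}\Big)^J\mathcal M=64^{-J}\mathcal M .$$

This proves (11).

**Interpolation.** Interpolate $\theta\mapsto G(f_0+\theta\hat\mu)$ at the $J$ nodes $\theta_N$. They have unit spacing and modulus at most $5J$. The absolute values of the Lagrange weights at $\theta=0$ sum to at most

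$$\frac{(10J)^{J-1}}{(J-1)!}\le(10e)^J .$$

Hermite's remainder formula on the circle $|\theta|=15J$ bounds the interpolation error at $0$ by $2^{-J}\mathcal M$. Together with (11), this gives

$$|G(f_0)|\le2\cdot2^{-J}\mathcal M .$$

By (9) and (10),

$$\limsup_{R\to\infty}\frac{\ln\mathcal M}{J}\le900\,C_1A\int_k|k|^n|\hat\phi|^2 .$$

Let $a_-$ be the value of $A$ at which the right side equals $\ln2$. For $A<a_-$, letting $R\to\infty$ gives $G(f_0)=0$. ∎

### 3.4 Completeness of the hierarchy

We now prove Theorem 1.

**(a)** Let $\Phi\in L^{4/3}$ annihilate the polynomials whose points lie in the given open set. The function $G(f)=\langle\Phi e^{X(f)}\rangle$ is entire on $\mathcal B$. Hölder's inequality gives $|G(f)|\le\|\Phi\|_{4/3}\,e^{2\|f\|^2}$. Thus $G$ is null and satisfies (9).

By the Proposition, $\langle\Phi\,e^{i\sum c_lY(x_l)}\rangle=0$ for all real $c_l$ and all points $x_l$. Hence $\Phi=0$.

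**(b)** Let $\rho'$ have the same correlation functions. By (a), the map $Q(\rho)\mapsto Q(\rho')$ extends to an isometry $U$ on $L^2$ that preserves means.

Let $\Phi$ be bounded. Choose polynomials $Q_r\to\Phi/(\rho(x)\pm i)$ in $L^4$. Then $(\rho(x)\pm i)Q_r\to\Phi$ in $L^2$, and it follows that

$$U\frac{\Phi}{\rho(x)\pm i}=\frac{U\Phi}{\rho'(x)\pm i}.$$

Starting from $\Phi=1$, we see that every finite product of factors $(\rho(x)\pm i)^{-1}$ has the same mean for both fields. By the Stone–Weierstrass theorem, these means determine the finite-dimensional distributions.

**(c)** We may assume $F_\infty<\infty$. By Section 2.2 and the Riesz representation theorem, there is $\mathbf t\in\mathcal H$ with $\|\mathbf t\|_{\mathcal H}^2=F_\infty$ such that

$$G(f)=(E(f),\mathbf t)_{\mathcal H}-\ell(f)$$

vanishes on $S_{\mathbb R}$. By (4), $G$ is null and satisfies (9). It therefore vanishes on all trigonometric polynomials, and so does each of its homogeneous parts.

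The linear part gives $P(0)\bar t_1=\dot{\bar Y}$. The quadratic part, evaluated at $f=1$ and $f=1+e_x$, shows that the even integrable function $P^2\bar t_2-uP$ has zero Fourier transform. Hence $P^2\bar t_2=uP$. The first two components of $\mathbf t$ now give $F_\infty\ge F$. ∎

Under (5) we have $P(0)=0$, so $F$ is infinite when $\dot{\bar Y}\ne0$. If the mean is an unknown nuisance parameter, the relevant quantity is $\inf_{\dot{\bar Y}}F_N$. It increases to $\frac12\int_ku^2$. Indeed, the $F_N$ are lower semicontinuous in $\dot{\bar Y}$, they increase with $N$, and $F_1\to\infty$ as $|\dot{\bar Y}|\to\infty$. The infimum and the limit can therefore be exchanged.

## 4. Slowly decaying spectra

We now assume the first inequality in (6), with $K=1$. Let $A$ be any number with $0<A<\liminf_{k\to0}P/|k|^n$.

For $h(x)=\int_k\hat h\,e_x$, possibly complex, put $\|h\|_H^2=\int_k|\hat h|^2/P$. For every polynomial $Q$, relation (1) gives the Cameron–Martin formula and bound

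$$\langle Q(e^h\rho)\rangle=\big\langle Q\,\mathcal E\big(\hat h(-\,\cdot)/P\big)\big\rangle,\qquad|\langle Q(e^h\rho)\rangle|\le\|Q\|_2\,e^{\|h\|_H^2/2}. \tag{13}$$

We will extend the bound to a multiplier that has a zero, and so is not of the form $e^h$.

### 4.1 A straight line of density profiles

Put $b=\gamma/2d$, so that $1/2<b<1$. Fix $\omega\in(1/2,b)$, and set

$$\vartheta=\frac{\pi}{2\omega}\in\Big(\frac\pi2,\pi\Big),\qquad\Sigma=\Big\{t\ne0:\ |\arg t|\le\frac{\vartheta+\pi}2\Big\}.$$

For $t\in\Sigma$, let $v_t(x)=1/(|x|^{2d}+t)$ and $L=|t|^{1/2d}$. When $|t|=1$, the modulus of the denominator stays above a multiple of $1+|x|^{2d}$ under a small imaginary shift of $x$. Shifting the contour and scaling gives

$$|\hat v_t(k)|\le CL^{-d}e^{-2\epsilon|k|L},$$

where $C$ and $\epsilon>0$ depend only on $d$ and $n$. Define

$$\hat h_t=\int_0^t\hat v_s\,ds\quad(|k|\le1),\qquad\hat h_t=-\int_t^\infty\hat v_s\,ds\quad(|k|>1),$$

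integrating along rays. These functions are holomorphic in $t$, and

$$|\hat h_t|\le C\min(L,1/|k|)^d\quad(|k|\le1),\qquad|\hat h_t|\le Ce^{-\epsilon|k|L}\quad(|k|>1). \tag{14}$$

Since $\partial_th_t=v_t$, there is a function $\chi$ such that

$$e^{h_t(x)}=(|x|^{2d}+t)\,\chi(x)=:\psi_t(x).$$

The right side is defined for all $t\in\mathbb C$. It is affine in $t$, and $\psi_0(0)=0$.

The norm $\|h_t\|_H$ may be infinite, so we truncate. Let $h_t^T$ retain the wavenumbers

$$|k|\le\kappa_T:=\big(\epsilon\,(T/2)^{1/2d}\big)^{\gamma-1}.$$

There are $C_2,\eta>0$, depending only on $d$ and $n$, with the following property. For large $T$, for $T'\ge T$, and for $t\in\Sigma$ with $|t|\ge T'/2$,

$$\|h_t^T\|_H^2\le\frac{C_2}A|t|^b,\qquad\|h_t^{T'}-h_t^T\|_H\le e^{-2\eta T^b},\qquad\sup_x|h_t-h_t^T|\le e^{-2\eta T^b}. \tag{15}$$

To see this, note first that the range $|k|\le1$ contributes at most $CA^{-1}L^{d+n}+O(1)$ to the squared norm. This uses (14) and $n<d$.

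For $1<|k|\le\kappa_{T'}$ we have $|k|^{\beta_c}\le\epsilon|k|L$, so $|\hat h_t|^2/P=O(e^{-\epsilon|k|L})$. This range contributes $O(1)$. Finally, the integral of $e^{-\epsilon|k|L}$ over $|k|>\kappa_T$ is $O(\exp(-\kappa_T^{\beta_c}/2))$, and $\kappa_T^{\beta_c}=\epsilon^\gamma(T/2)^b$. Thus (15) holds with $\eta=\epsilon^\gamma2^{-b}/10$.

### 4.2 Bounds that do not depend on the order

Let $T_j=\Lambda^jT_0$. Define annular sectors and half circles by

$$W_j=\{T_j\le|t|\le2T_{j+1},\ |\arg t|\le\vartheta\},\qquad\Gamma_j=\{|t|=2T_j,\ \operatorname{Re}t\ge0\}.$$

The following lemma is derived in Appendix A.

**Lemma 3.** *There are constants $\Lambda\ge4$ and $\tau,g,C_3>0$, depending only on $d$ and $n$, such that the following holds for all large $T_0$. Let $q$ be a polynomial in $t$, and let $q_j$ be holomorphic near $W_j$. Assume that:*

1. *$|q_j|\le e^{\tau|t|^b/2}$ on $W_j$, for all $j\ge0$;*
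2. *$|q_{j+1}-q_j|\le e^{\tau|t|^b-\eta T_j^b}$ on $\Gamma_{j+1}$, for all $j\ge0$;*
3. *$|q-q_j|\le e^{-\eta T_j^b}$ on $\Gamma_j$, for all sufficiently large $j$.*

*Then*

$$\ln|q(t)|\le C_3\max(|t|,2T_0)^b\qquad(t\in\mathbb C), \tag{16}$$

*and, for every $j\ge0$,*

$$|q-q_j|\le e^{-gT_j^b}\qquad(2T_j\le|t|\le2T_{j+1},\ \operatorname{Re}t\ge0). \tag{17}$$

Suppose that $A\ge C_2/\tau$ and $\|Q\|_2\le1$. Take

$$q(t)=\langle Q(\psi_t\rho)\rangle,\qquad q_j(t)=\big\langle Q\big(e^{h_t^{T_j}}\rho\big)\big\rangle. \tag{18}$$

Condition 1 follows from (13) and (15). By Cauchy's estimate, the derivative of $h\mapsto\langle Q(e^h\rho)\rangle$ has norm at most $e^{\|h\|_H^2+1}$. This gives condition 2 once $T_0$ is large, independently of $Q$.

The last bound in (15) gives $|q-q_j|\le C_QT_j^{\deg Q}e^{-2\eta T_j^b}$ on $\Gamma_j$, which implies condition 3. Thus (16) and (17) hold uniformly over all polynomials of norm at most one, whatever their order.

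### 4.3 Incompleteness of the information

**Lemma 4.** *Let $A\ge C_2/\tau$. Let $f\in L^2(P)$ have compact support that avoids $k=0$. If $X(f)$ is an $L^2$ limit of polynomials, then $f=0$.*

*Proof.* Normalize so that $\|f\|<1$, and apply Section 4.2 to the approximating polynomials. By Montel's theorem, a subsequence of the functions $q$ converges to an entire function, still called $q$, that obeys (16).

By (13), for large $j$ the corresponding functions $q_j$ converge to

$$w(t)=\int_kf\,\hat h_t .$$

By (14), $w$ is bounded and holomorphic on $\Sigma$. Inequality (17) gives $|q-w|\le e^{-c|t|^b}$ for large $t$ in the closed right half plane, with some $c>0$.

So $q$ is bounded on that half plane. Its order is at most $b<1$, and the Phragmén–Lindelöf principle bounds it on the left half plane too. Hence $q$ is constant.

In the variable $t^\omega$, the function $w-q$ is bounded on a half plane. Since $b>\omega$, it decays faster than any exponential along the positive axis. It therefore vanishes identically. Differentiating gives $\int_kf\hat v_t=0$ for all $t>0$.

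The closure of the polynomials is translation invariant, so the same holds with $e_yf$ in place of $f$. Thus $f\hat v_t=0$ almost everywhere. Finally, $\hat v_t(k)=L^{-d}\hat v_1(Lk)$ and $\hat v_1(0)>0$. For small $t$ this has no zero on the support of $f$, so $f=0$. ∎

*Proof of Theorem 2(a).* Take $a_+=2C_2/\tau$. Lemma 4 then applies both to $P$ and to $P/2$. The first application shows that polynomials are not dense.

Suppose that $F_\infty=F<\infty$ and $u\ne0$. Then $\mathbf s$ lies in the closed span of $E(S_{\mathbb R})$. Choose an even function $\zeta\in C_c^\infty(\mathbb R^d\setminus\{0\})$ with $\zeta u\ne0$.

By (1), the $L^2$ space of the field with spectrum $P/2$ is the symmetric Fock space over $L^2(P/2)$, with weight $1/m!$ on the $m$-th component. In it $\mathcal E(f)$ is $(f^{\otimes m})_{m\ge0}$, and $X(f)$ is the vector $f$ in the component $m=1$. Define a map $Z$ from $\mathcal H$ to this space by

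$$(Z\mathbf t)_m(k_1,\dots,k_m)=\zeta(k_0)\,t_{m+1}(k_0,k_1,\dots,k_m),\qquad k_0=-\sum_{i\ge1}k_i .$$

Since $(m+1)2^{-m}\le1$, we have $\|Z\|^2\le\sup|\zeta|^2/P<\infty$.

For $f\in S_{\mathbb R}$, write $(\zeta f)(-k)=\int r(x)e^{ik\cdot x}dx$, where $r$ is a Schwartz function. Then

$$ZE(f)=\int r(x)\,\mathcal E(e_xf)\,dx ,$$

which is a limit of polynomials. Hence $Z\mathbf s=X(\zeta u/P)$ is a limit of polynomials as well. This contradicts Lemma 4. ∎

Part (b) requires the bound (16) in terms of the $L^1$ norm of $Q$. It is derived in Appendix B.

## 5. Summary and conclusion

The indeterminacy of the lognormal distribution does not by itself imply that a lognormal field hides information from its correlation functions. For spectra $A|k|^ne^{-|k/K|^\beta}$ with $0<n<d$, the outcome is set by the position of $\beta$ relative to $(d+n)/(d+n-1)$. The amplitude affects completeness only at the threshold itself.

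The exponential of a Gaussian-filtered linear matter field lies on the complete side. All its finite-dimensional marginals are indeterminate, yet the field is determined by its hierarchy. The hierarchy also recovers the full information per unit volume of $\ln\rho$, at any variance.

This statement concerns the noise-free field, filtered before exponentiation, with correlation functions known at arbitrarily fine resolution. We have obtained no rate for the convergence of $F_N$, so the logarithmic transform may well remain far more economical than any practical number of correlators. The results do not cover a Gaussian filter in three dimensions when $P(0)>0$, and they do not give the value of $A_c$.

## Appendix A. Derivation of Lemma 3

We need two preliminary facts.

**A growth bound.** Suppose that a polynomial $q$ obeys $\ln|q|\le\tau|t|^b$ for $\operatorname{Re}t\ge0$ and $|t|\ge r$. Then

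$$\ln|q|\le C_b\tau r^b\quad\text{on }|t|\le r,\qquad C_b=\frac3{\cos(b\pi/2)}. \tag{19}$$

Indeed, consider the union of this disc and the left half plane. There the harmonic function $\tau\operatorname{Re}(2r-t)^b/\cos(b\pi/2)$ is at least $\tau|t|^b$. It dominates $\ln|q|$ on the boundary and at infinity, and hence throughout.

**A harmonic measure.** Let $V_j$ be the half annulus in (17). The harmonic measure of $\Gamma_{j+1}$ in $W_j$ is at least $c_1\Lambda^{-\omega}$ at every point of $V_j$ interior to $W_j$. The constant $c_1>0$ does not depend on $j$ or on $\Lambda\ge4$.

To see this, use the coordinates $x+iy=\ln(t/2T_{j+1})$. The domain becomes the rectangle $-\ln(2\Lambda)\le x\le0$, $|y|\le\vartheta$. Compare it with the fixed rectangle obtained for $\Lambda=4$. The measure is bounded below for $-\ln2\le x<0$, $|y|\le\pi/2$. By Hopf's lemma it is at least $c\cos\omega y$ on the line $x=-\ln2$. To the left of this line, the maximum principle gives the lower bound

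$$c\,\cos(\omega y)\,\frac{\sinh\big(\omega(x+\ln2\Lambda)\big)}{\sinh(\omega\ln\Lambda)} .$$

On $V_j$ we have $x\ge-\ln\Lambda$ and $|y|\le\pi/2$, which proves the claim.

**Induction from large scales.** Choose $\Lambda\ge4$ with $c_1\Lambda^{b-\omega}\ge3$. Then set

$$g=\eta\Lambda^{-b},\qquad\tau=\frac{g}{2C_b\Lambda^b}.$$

Take $T_0$ so large that $\tau T_0^b\ge2$. Consider the statement $(H_j)$:

$$\ln|q|\le\tau|t|^b\ \text{ for }\operatorname{Re}t\ge0,\ |t|\ge2T_j,\qquad\text{and}\qquad|q-q_j|\le e^{-gT_j^b}\ \text{ on }\Gamma_j .$$

It holds for all large $j$, by condition 3 and because $q$ is a polynomial.

Assume $(H_{j+1})$. By (19) and condition 1,

$$\ln|q-q_j|\le B:=\ln2+2C_b\tau T_{j+1}^b\qquad\text{on }W_j .$$

On $\Gamma_{j+1}$, use $(H_{j+1})$, condition 2 and the identity $\eta T_j^b=gT_{j+1}^b$. They give $\ln|q-q_j|\le B-gT_{j+1}^b$ there. The two-constants theorem now yields, on $V_j$,

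$$\ln|q-q_j|\le\ln2+gT_j^b-c_1\Lambda^{b-\omega}gT_j^b\le-gT_j^b .$$

This is (17). It also gives $|q|\le1+e^{\tau|t|^b/2}\le e^{\tau|t|^b}$ on $V_j$, so $(H_j)$ holds.

Downward induction proves (17) for all $j$. Finally, $(H_0)$ and (19) give (16), with $C_3=C_b\tau$. ∎

## Appendix B. Derivation of Theorem 2(b)

Choose $n'\in(n,d)$ so close to $n$ that $\beta$ is still below the threshold for $n'$. Then (6) holds for $n'$ with $K=1$, and the lower limit is infinite. The conclusions of part (a) follow.

Carry out Section 4.1 with $n'$, so that $b=(d+n')/2d$. Since $P\ge c|k|^n$ near zero, the first estimate in (15) improves to

$$\|h_t^T\|_H^2\le C|t|^{b-\delta},\qquad\delta=\frac{n'-n}{2d}>0 .$$

**A stronger norm.** Let $W_j'=\{t\in\Sigma:\ T_j/2\le|t|\le4T_{j+1}\}$. For each $j$, consider two holomorphic maps with values in $H$:

- $p(t)=h_t^{T_j}$, on $W_j'$;
- $p(t)=h_t^{T_{j+1}}-h_t^{T_j}$, on $W_{j+1}'$.

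For each map, let $M_p$ be the supremum of $\|p\|_H$ on its domain. Let $\mathsf T_p$ be the average, along the boundary of that domain, of

$$M_p^{-2}\,(\operatorname{Re}p\otimes\operatorname{Re}p+\operatorname{Im}p\otimes\operatorname{Im}p).$$

This is a positive operator on the real functions in $H$, with trace at most one. Let $\mathsf T$ be the sum of all these operators, with weights $1/(8(j+1)^2)$. Its trace is less than $1/2$.

Choose an orthonormal eigenbasis $\varphi_i$ of $\mathsf T$, with eigenvalues $\varepsilon_i$. For $h=\sum h_i\varphi_i$, put $\|h\|_{\mathsf T}^2=\sum|h_i|^2/\varepsilon_i$, with $0/0=0$.

The pairs $(W_j,W_j')$ are dilates of each other. On the smaller domain, Cauchy's formula therefore gives

$$|(p(t),\varphi)_H|^2\le CM_p^2\,(\mathsf T_p\varphi,\varphi)_H$$

for all real $\varphi$, with $C$ independent of $j$ and $T_0$. Hence $\|p(t)\|_{\mathsf T}\le C(j+1)M_p$. For large $T_0$ we obtain

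$$\|h_t^{T_j}\|_{\mathsf T}^2\le\tau|t|^b\ \text{ on }W_j,\qquad\|h_t^{T_{j+1}}-h_t^{T_j}\|_{\mathsf T}\le e^{-3\eta T_j^b/2}\ \text{ on }\Gamma_{j+1}. \tag{20}$$

**An $L^1$ version of (13).** Write $Y=\bar Y+\sum y_i\varphi_i$, where the $y_i$ are independent standard normal variables. Put

$$\rho'=\exp\Big(\bar Y+\sum_i\sqrt{1-\varepsilon_i}\,y_i\varphi_i\Big).$$

The Gaussian density of variance $1-\varepsilon_i$ and complex mean $h_i$, divided by the standard density, has modulus at most $(1-\varepsilon_i)^{-1/2}e^{|h_i|^2/2\varepsilon_i}$. This follows by maximizing a quadratic and using $\varepsilon_i\le1/2$.

Apply this bound to finitely many coordinates and pass to the limit. Since $\prod(1-\varepsilon_i)\ge1/2$, every polynomial satisfies

$$|\langle Q(e^h\rho')\rangle|\le2\,\|Q\|_1\,e^{\|h\|_{\mathsf T}^2/2}, \tag{21}$$

where $\|Q\|_1$ refers to the original law of $\rho$.

**Conclusion.** Replace $\rho$ by $\rho'$ in (18). By (20) and (21), the verification in Section 4.2 now applies whenever $\|Q\|_1\le1/2$. Thus (16) gives

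$$|\langle Q(\psi_0\rho')\rangle|\le C\|Q\|_1$$

for every polynomial $Q$. Take $Q=1-\rho(0)Q'$. The left side equals one, because $\psi_0(0)=0$. Therefore

$$\big\langle\rho(0)\,|\rho(0)^{-1}-Q'|\big\rangle\ge1/C$$

for every polynomial $Q'$.

Weighting the law by $\rho(0)/\langle\rho(0)\rangle$ amounts to replacing $\rho$ by $e^\xi\rho$, and this maps the polynomials onto themselves. So $1/\rho(0)$ is not in their $L^1$ closure. By the Hahn–Banach theorem there is a real $\Phi\ne0$, with $|\Phi|\le1/2$, that annihilates all polynomials. The law with density $1+\Phi$ has the required properties. ∎
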